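# Dimension-Free Risk Certificates for Representation-Based Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adequacy of a feature representation can be measured by the smallest mean squared error that a prescribed decoder class attains on it. For $\kappa$-Lipschitz decoders on $\mathbb R^d$, known estimators of this optimal class risk use a number of labels that grows with $d$. We show that the dependence on $d$ disappears when the evaluator chooses which observations to label. For every log-concave feature law and arbitrary bounded targets, optimal class risk can be estimated within $\varepsilon$ from a number of labels depending on $\varepsilon$ alone. If the Hessian of the log-density is at most $K$, the worst-case label complexity at fixed small accuracy grows as $\exp\{\Theta(K/\kappa^2)\}$. For arbitrary laws, $\exp\{\Theta((\kappa\sigma)^{-2})\}$ labels are necessary and sufficient to find a value between the optimal risks before and after adding Gaussian noise of small variance $\sigma^2$. The proof replaces the feature space by a random graph of bounded degree. It also applies to Euclidean optimal transport. The optimal dependence on $\varepsilon$ is left open.

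## 1 Introduction

Before fitting a decoder to a representation, one would like to know whether any admissible decoder can reach the required accuracy. Kumar and Kargaran (2026) address this question for Lipschitz decoders. They minimize squared error on blocks of $b$ independent and identically distributed (iid) observations and obtain lower bounds $\mathcal W_b$ that increase to the optimal class risk on compact feature spaces. They also show that no block size works uniformly, and they leave certification at scale open.

A simple example shows the difficulty. Let $U\sim N(0,I_d)$ and $Y=\mathbf 1\{\langle\theta,U\rangle>0\}$ for an unknown unit vector $\theta$. The optimal risk of 1-Lipschitz decoders is a positive constant independent of $d$. However, a block is fitted exactly unless two of its features lie within distance one, so
$$\mathcal W_b\le b^2\Pr(|U-U'|<1)\le b^2\,2^{-d}/\Gamma(1+d/2).$$

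Now draw $k$ features conditionally on a common noisy version $V=U+\sigma Z$, where $Z\sim N(0,I_d)$ and $\sigma$ is small. These features are still about $\sigma\sqrt{2d}$ apart. Along the unknown direction $\theta$, however, they span only about $\sigma\sqrt{8\log k}$. We prove that such a block can be treated as a set of this smaller diameter, for all Lipschitz decoders and all feature laws.

*Class risk and label access.* Let $(U,Y)$ take values in $\mathbb R^d\times[0,1]$. Let $\mathcal G_\kappa$ be the class of maps $\mathbb R^d\to[0,1]$ that are $\kappa$-Lipschitz for the Euclidean norm. With $Z$ independent of $(U,Y)$, define
$$R^*_\kappa(\sigma)=\inf_{g\in\mathcal G_\kappa}\mathbb E\big[(Y-g(U+\sigma Z))^2\big],\qquad R^*_\kappa=R^*_\kappa(0).$$
We use the *pool model*. The evaluator may draw any number of iid observations and sees their features. Revealing a target costs one label.

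*Main results.* Theorem 6 gives two guarantees, each holding with probability at least $1-\delta$. For every law of $(U,Y)$,
$$R^*_\kappa-\varepsilon\le\widehat R\le R^*_\kappa(\sigma)+\varepsilon\quad\text{from}\quad \exp\Big\{\frac{C}{\varepsilon^2\kappa^2\sigma^2}+\frac{C\log(1/\varepsilon)}{\varepsilon^4}\Big\}\log\frac1\delta\ \text{ labels}.\tag{1}$$
Call the feature law *$K$-semi-log-concave* if it has a density $e^{-\Psi}$, with $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, such that $\Psi(u)+K|u|^2/2$ is convex. For such laws,
$$|\widehat R-R^*_\kappa|\le\varepsilon\quad\text{from}\quad \exp\Big\{\frac{CK}{\varepsilon^3\kappa^2}+\frac{C\log(1/\varepsilon)}{\varepsilon^4}\Big\}\log\frac1\delta\ \text{ labels}.\tag{2}$$
Here and below, $C$ is an absolute constant. The feature law is unknown, and the conditional law of $Y$ is unrestricted.

For log-concave features, $K=0$, so (2) depends on neither $d$ nor $\kappa$. Positive $K$ allows multimodal laws, including every positive density with a $K$-Lipschitz score. Theorem 8 shows that, at fixed small accuracy, the exponents in (1) and (2) have the optimal orders in $\kappa\sigma$ and $K/\kappa^2$.

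*Context blocks.* The main step is Theorem 3. It assigns diameters to blocks according to their expected sizes and discards the true distances. Gaussian isoperimetry shows that the resulting constraints are not too strong. The overlap of two Gaussian densities shows that they are not too weak. The same tail probability governs both effects, so no constant factor is lost. What remains is a matching problem of bounded degree, whose value can be estimated locally.

## 2 Related Work

*Bounds on optimal class risk.* Kumar and Kargaran (2026) allow a pair of observations to share a context, but constrain the pair by its actual feature distance. Our blocks start from their device and change the constraint. Müller et al. (2025) prove limits on distribution-free risk lower bounds from iid samples. Those limits count every observation, whereas we count labels. For Gaussian features, Lange et al. (2026) learn a nearly optimal Lipschitz function from $(d+1)^{\mathrm{poly}(\kappa/\varepsilon)}$ iid observations, which also yields an estimate of $R^*_\kappa$.

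*Active and tolerant testing.* The pool model for testing is due to Balcan et al. (2012), and its tolerant version to Blum and Hu (2018). Both use pools of polynomial size, which we do not require. The closest result to ours is that of Backurs et al. (2020). They estimate the optimal absolute error of Lipschitz functions on an interval from $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels, and give an extension that treats the dimension as a constant. On the hypercube, Lange et al. (2023) give a tolerant Lipschitz tester with $2^{\widetilde O(\sqrt d)}$ queries. Gaussian noise has been used for dimension-free testing of surface area (Kothari et al., 2014; Neeman, 2014). We know of no earlier dimension-free estimator of Lipschitz class risk, even for Gaussian features.

*Matchings and transport.* Distances to Lipschitz-type properties are classically expressed through matchings of violated pairs; see Berman et al. (2014). Bhagoji et al. (2019) express optimal adversarial error as a transport cost, and Feige et al. (2015) use local algorithms for bipartite vertex cover in robust inference. We rely on the matching estimator of Yoshida et al. (2012) and the reduction from weighted to unweighted matching of Kao et al. (2001).

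*Gaussian smoothing.* Comparisons between shifted Gaussians underlie randomized smoothing (Cohen et al., 2019), and Goldfeld and Greenewald (2020) study transport between smoothed laws. The posterior averaging operator of Section 6, and its contraction of gradients under log-concavity, appear in Klartag and Putterman (2023). Our lower bound uses the communication method of Blais et al. (2012), which Jha and Raskhodnikova (2013) applied to Lipschitz testing.

## 3 Class Risk as a Covering Problem

Replacing $U$ by $\kappa U$ changes $(\kappa,\sigma,K)$ to $(1,\kappa\sigma,K/\kappa^2)$. We therefore take $\kappa=1$ in the proofs unless stated otherwise.

*Records and rewards.* A *record* $z=(u,a)$ consists of a feature $u\in\mathbb R^d$ and a *mark* $a$ from a set of $m$ elements. A *reward* is a function $w(a,a',r)\in[0,1]$ that is nonincreasing and 1-Lipschitz in $r\ge0$ and vanishes for $r\ge1$. Write $w(z,z')=w(a,a',|u-u'|)$.

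A *cover* is a pair of nonnegative Borel functions with $\phi(z)+\psi(z')\ge w(z,z')$ for all $z,z'$. If $Q$ is the law of a record $(U,A)$, let $Q^\sigma$ be the law of $(U+\sigma Z,A)$. Writing $Qf=\int f\,dQ$, define
$$\mathsf C(Q)=\inf_{\text{covers}}Q(\phi+\psi).$$
By Kantorovich duality, $\mathsf C(Q)$ is the largest expected reward of a coupling of $Q$ with itself. The proofs need only the finite case, Egerváry's theorem. For a nonnegative $N\times N$ matrix $W$,
$$\operatorname{val}(W):=\max_{\pi}\sum_iW_{i\pi(i)}=\min\Big\{\sum_i(p_i+q_i):\ p,q\ge0,\ p_i+q_l\ge W_{il}\Big\},\tag{3}$$
where $\pi$ ranges over permutations. Some minimizer has entries at most $\max W_{il}$, and these can be taken to be integers if $W$ is integral.

Let $\mathcal F$ be the class of $[0,1]$-valued functions of a record that are 1-Lipschitz in the feature.

**Proposition 1 (Properties of the cover value).**

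1. *The infimum defining $\mathsf C(Q)$ may be restricted to $\phi,\psi\in\mathcal F$.*
2. *$\mathsf C(Q^\sigma)$ is nondecreasing in $\sigma\ge0$.*
3. *For all $\sigma\ge0$, $|\mathsf C(Q_1^\sigma)-\mathsf C(Q_2^\sigma)|\le2\sup_{f\in\mathcal F}|Q_1f-Q_2f|$.*
4. *If $Q$ is the empirical law of $z_1,\dots,z_N$, then $N\mathsf C(Q)=\max_\pi\sum_iw(z_i,z_{\pi(i)})$.*

**Proof.** Replace $\phi(z)$ by $\sup_{z'}(w(z,z')-\psi(z'))_+$, and then replace $\psi$ in the same way. The result is a pointwise smaller cover in $\mathcal F$, which proves part 1.

Translating both functions by a common vector preserves a cover. Hence so does Gaussian convolution, which proves part 2. Convolution also preserves $\mathcal F$, so part 3 follows from part 1.

For part 4, a cover restricts to a feasible pair in (3). Conversely, a feasible pair gives a cover: set $\phi(z)=\min\{p_i:z_i=z\}$ on the data, set $\phi=1$ elsewhere, and define $\psi$ likewise. ∎

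*Marks for squared loss.* Fix an integer $G\ge1$. Let $\Theta$ be uniform on $[0,1]$ and independent of everything else. The mark $A$ is the smallest interval with endpoints in $G^{-1}\mathbb Z$ that contains $[Y-\Theta,Y+\Theta]\cap[0,1]$. There are $m\le(G+1)^2$ marks $a=[a_-,a_+]$, and reading a mark costs one label. Define
$$w(a,a',r)=(a'_--a_+-r)_+.\tag{4}$$

**Proposition 2 (Reduction of class risk).** *For the reward (4) and every $\sigma\ge0$,*
$$2\mathsf C(Q^\sigma)\le R_1^*(\sigma)\le2\mathsf C(Q^\sigma)+2/G.$$

**Proof.** For $x,y\in[0,1]$ we have $(x-y)^2=2\,\mathbb E(|x-y|-\Theta)_+$. The positive part is the distance from $x$ to $[y-\Theta,y+\Theta]\cap[0,1]$. Rounding the interval outward lowers this distance by at most $1/G$. It therefore suffices to show that
$$\mathsf C(Q^\sigma)=\inf_{g\in\mathcal G_1}\mathbb E\operatorname{dist}(g(U+\sigma Z),A).$$

For $g\in\mathcal G_1$, the functions $\phi=(g(u)-a_+)_+$ and $\psi=(a_--g(u))_+$ form a cover whose sum is $\operatorname{dist}(g(u),a)$.

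Conversely, given a cover, put $g(x)=\inf_{z=(u,a)}\{a_++\phi(z)+|x-u|\}$. This function is 1-Lipschitz. For every $z$ it satisfies $a_--\psi(z)\le g(u)\le a_++\phi(z)$, where the first inequality follows from the cover condition. Thus $\operatorname{dist}(g(u),a)\le\phi(z)+\psi(z)$. Clipping $g$ to $[0,1]$ does not increase this distance. ∎

## 4 Context Blocks and Their Matching Score

### 4.1 Construction

Let $Q$ be the empirical law of a finite data set, and let $\bar\Phi$ be the standard normal upper tail. Fix an integer $J\ge2$ and set
$$h=\frac1J,\qquad M=m^2J^3,\qquad \sigma_0=\frac{h}{\sqrt{2\log(m^2J^5)}}\le h.$$
For $0<\sigma\le\sigma_0$ and each *level* $j=1,\dots,J$, define
$$r_j=jh,\qquad\omega_j=2\bar\Phi\Big(\frac{r_j}{2\sigma}\Big),\qquad k_j=\frac M{\omega_j}.$$

Replace each record by $\lceil k_J\rceil$ copies, which leaves $Q$ unchanged. Call the resulting records $z_i=(u_i,a_i)$, $i=1,\dots,N$. Let $\gamma_i$ be the density of $N(u_i,\sigma^2I_d)$, and put
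$$\nu=\frac1N\sum_i\gamma_i,\qquad\eta_i(v)=\frac{\gamma_i(v)}{N\nu(v)}.$$
The copies ensure that $k_j\eta_i(v)\le1$.

To form a *block* $B$ of level $j$, draw a *context* $V_B\sim\nu$ and include each index $i$ independently with probability $k_j\eta_i(V_B)$. At each level, generate a Poisson($N$) number of independent blocks. The marks are not used. Since $N\nu\eta_i=\gamma_i$, every measurable $f\ge0$ satisfies
$$\mathbb E\sum_{B\ni i,\ B\text{ of level }j}f(V_B)=k_j\int f\gamma_i.\tag{5}$$

We treat a block of level $j$ as a set of diameter $r_j$. Let $W_{il}$ be the largest value of $w(a_i,a_l,r_j)$ over levels $j$ at which some block contains both $i$ and $l$, with $W_{il}=0$ if there is none. The *matching score* is
$$T=\operatorname{val}(W)/N.$$

### 4.2 Comparison with the Cover Value

We use two standard facts.

- Every median of a random variable lies within one standard deviation of its mean.
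- If $\gamma_i(S)\ge1/2$, then $\gamma_i\{v:\operatorname{dist}(v,S)>\rho\}\le\bar\Phi(\rho/\sigma)$ for $\rho\ge0$. This is the Gaussian isoperimetric inequality of Borell and of Sudakov and Tsirelson; see Ledoux (2001).

**Theorem 3 (Context blocks preserve the cover value).** *For every dimension, data set, and reward,*
$$\mathbb E\big(T-\mathsf C(Q^\sigma)\big)_+\le6h,\qquad\mathbb E\big(\mathsf C(Q)-T\big)_+\le5h.$$

**Proof.** *From a smoothed cover to a cover of the blocks.* Fix a cover $\phi,\psi\in\mathcal F$. Put $\bar\phi_i=\int\phi(v,a_i)\gamma_i(v)\,dv$, and define $\bar\psi_i$ likewise. By the Gaussian Poincaré inequality, $\phi(\cdot,a_i)$ and $\psi(\cdot,a_i)$ have variance at most $\sigma^2$ under $\gamma_i$. The closed sets
$$S_i=\{v:\phi(v,a_i)\le\bar\phi_i+\sigma\},\qquad S_i'=\{v:\psi(v,a_i)\le\bar\psi_i+\sigma\}$$
therefore have $\gamma_i$-measure at least $1/2$.

Call $i$ *bad* if, for some $j$, it belongs to a level-$j$ block whose context is farther than $r_j/2+h$ from $S_i$ or from $S'_i$. For $x,y\ge0$ we have $\bar\Phi(x+y)\le e^{-y^2/2}\bar\Phi(x)$. Together with (5) and isoperimetry, this gives
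$$\Pr(i\text{ is bad})\le\sum_j2k_j\bar\Phi\Big(\frac{r_j}{2\sigma}+\frac h\sigma\Big)\le JM\,e^{-h^2/(2\sigma^2)}\le h.$$

Define
$$p_i=\bar\phi_i+\sigma+h+\mathbf 1\{i\text{ bad}\},\qquad q_i=\bar\psi_i+\sigma+h+\mathbf 1\{i\text{ bad}\}.$$
If $i$ or $l$ is bad, then $p_i+q_l\ge1\ge W_{il}$. Suppose that neither is bad and that they share a level-$j$ block. Some $v\in S_i$ and $v'\in S'_l$ then lie within $r_j/2+h$ of its context, so $|v-v'|\le r_j+2h$. Hence
$$\bar\phi_i+\bar\psi_l+2\sigma\ge\phi(v,a_i)+\psi(v',a_l)\ge w(a_i,a_l,r_j)-2h.$$
Thus $(p,q)$ is feasible in (3), and
$$T\le Q^\sigma(\phi+\psi)+4h+\frac2N\#\{i\text{ bad}\}.$$
The last term has expectation at most $2h$. Letting $Q^\sigma(\phi+\psi)$ decrease to $\mathsf C(Q^\sigma)$ proves the first inequality.

*Routing an optimal matching through contexts.* Let $\pi$ attain the maximum in Proposition 1(4). It does not depend on the blocks. From now on, $i$ and $l$ range over indices with $|u_i-u_{\pi(i)}|\le1$; all other indices earn zero reward.

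Let $j(i)$ be the least $j$ with $|u_i-u_{\pi(i)}|\le r_j$. The *type* of $i$ is $t(i)=(a_i,a_{\pi(i)},j(i))$. There are at most $m^2J$ types. For $t=(a,a',j)$, let $N_t$ count the indices of type $t$, and put $w_t=w(a,a',r_j)$. Since $w$ is 1-Lipschitz in $r$,
$$\sum_iw_{t(i)}\ge N\mathsf C(Q)-Nh.\tag{6}$$

With $j=j(i)$, the two Gaussian densities of a matched pair have overlap
$$\int\min(\gamma_i,\gamma_{\pi(i)})=2\bar\Phi\Big(\frac{|u_i-u_{\pi(i)}|}{2\sigma}\Big)\ge\omega_j.$$
Let $\beta_i$ be the probability density proportional to this minimum. Then $\beta_i\le\min(\gamma_i,\gamma_{\pi(i)})/\omega_j$. For each block $B$ of level $j$, set
$$x_{iB}=\mathbf 1\{i\in B\}\frac{\beta_i(V_B)}{k_j\gamma_i(V_B)},\qquad x'_{iB}=\mathbf 1\{\pi(i)\in B\}\frac{\beta_i(V_B)}{k_j\gamma_{\pi(i)}(V_B)}.$$
Both variables lie in $[0,1/M]$. Given $V_B$, both have mean $\beta_i(V_B)/(N\nu(V_B))$. Each therefore has mean $1/N$ and second moment at most $1/(MN)$.

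*Balance at records and at blocks.* The compound Poisson sums $X_i=\sum_Bx_{iB}$ and $X'_i=\sum_Bx'_{iB}$ have mean one and variance at most $1/M$. Consequently,
$$\mathbb E\sum_i\big(|X_i-1|+|X'_i-1|\big)\le2N/\sqrt M\le2Nh.\tag{7}$$

For a type $t$ and a block $B$ of its level, put
$$H_{tB}=\sum_{t(i)=t}x_{iB},\qquad H'_{tB}=\sum_{t(i)=t}x'_{iB}.$$
Given $V_B$, these sums have the same mean. Each has conditionally independent terms, because $\pi$ is injective. Each thus has expected conditional variance at most $N_t/(MN)$, so $\mathbb E|H_{tB}-H'_{tB}|\le2\sqrt{N_t/(MN)}$. There are $N$ blocks per level on average. By Cauchy–Schwarz,
$$\mathbb E\sum_{t,B}|H_{tB}-H'_{tB}|\le2N\sum_t\sqrt{\frac{N_t}{MN}}\le2N\sqrt{\frac{m^2J}M}=2Nh.\tag{8}$$

*Weak duality.* For each $t$ and $B$, and each $i,l$ of type $t$, place mass
$$\frac{x_{iB}\,x'_{lB}}{\max(H_{tB},H'_{tB})}$$
on the pair $(i,\pi(l))$, with $0/0=0$. For fixed $t$ and $B$, the total mass is $\min(H_{tB},H'_{tB})$. At most $x_{iB}$ of it leaves $i$, and at most $x'_{lB}$ enters $\pi(l)$. A pair with positive mass lies in $B$ and has the marks of type $t$, so $W_{i\pi(l)}\ge w_t$.

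Let $p,q\in[0,1]^N$ be optimal for $W$ in (3). Summing $w_t\le p_i+q_{\pi(l)}$ against these masses gives
$$\sum_{t,B}w_t\min(H_{tB},H'_{tB})\le\sum_i\big(p_iX_i+q_{\pi(i)}X'_i\big)\le NT+\sum_i\big((X_i-1)_++(X'_i-1)_+\big).$$
The left side is at least
$$\sum_iw_{t(i)}X_i-\sum_{t,B}|H_{tB}-H'_{tB}|\ \ge\ \sum_iw_{t(i)}-\sum_i(1-X_i)_+-\sum_{t,B}|H_{tB}-H'_{tB}|.$$
Combining these bounds with (6), we obtain
$$N(\mathsf C(Q)-T)\le Nh+\sum_i\big(|X_i-1|+|X'_i-1|\big)+\sum_{t,B}|H_{tB}-H'_{tB}|.$$
The right side is nonnegative. By (7) and (8), its expectation is at most $5Nh$. ∎

*Interpreting the comparison.* The two records of an optimally matched pair may never share a block. Each is instead paired with another record of the required mark, which may be far away in $\mathbb R^d$. The blocks can therefore recover the value of the matching without finding any of its pairs.

## 5 Empirical and Population Estimates from Few Labels

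We use the following theorem of Yoshida et al. (2012). For $\theta\in(0,1/2)$ and $\Delta\ge2$, there is a randomized algorithm with the following guarantee on every graph of maximum degree at most $\Delta$. With probability at least $2/3$, it estimates the maximum matching size divided by the number of vertices within $\theta$. It takes $(\Delta/\theta)^{O(1/\theta^2)}$ steps. It accesses the graph only by drawing uniform vertices and listing neighbors of vertices already seen, and it does not depend on the number of vertices.

**Theorem 4 (Estimation of cover values).** *Let $\sigma>0$ and $\varepsilon,\delta\in(0,1/2)$, and put*
$$\Lambda=\exp\{C\varepsilon^{-2}\sigma^{-2}+C\varepsilon^{-4}\log(m/\varepsilon)\}\log(1/\delta).$$
*In each setting below, there is a procedure that reads at most $\Lambda$ marks and, with probability at least $1-\delta$, returns*
$$\widehat{\mathsf C}\in[\,\mathsf C(Q)-\varepsilon,\ \mathsf C(Q^\sigma)+\varepsilon\,].$$

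1. *Fixed data set: $Q$ is the empirical law of $n$ records with visible features. The expected work is at most $nd\Lambda$.*
2. *Pool: $Q$ is arbitrary and unknown, and is accessed in the pool model.*
3. *Conditional sampler: $Q$ is arbitrary, and records can be drawn from $Q$ and from $Q(\,\cdot\mid U+\sigma'Z=v)$ for chosen $\sigma'>0$ and $v$. At most $\Lambda$ records are drawn, and the remaining expected work is at most $d\Lambda$.*

Work counts arithmetic operations, evaluations of standard functions, and draws of scalar random variables.

**Proof.** Take $J=\lceil250/\varepsilon\rceil$. By Proposition 1(2), we may replace $\sigma$ by $\min(\sigma,\sigma_0)$. This increases $\sigma^{-2}$ by $O(J^2\log(mJ))$, which $\Lambda$ absorbs. It suffices to succeed with probability $0.8$ and take the median of $O(\log(1/\delta))$ independent runs.

*Bounding the degree.* Construct the blocks of Section 4 on the fixed data set. Since $2\bar\Phi(x)\ge e^{-x^2}/4$ for $x\ge0$, we have $k_J\le4Me^{1/(4\sigma^2)}$. Put $D_i=\sum_{B\ni i}|B|$. Given its context, a level-$j$ block has on average at most $k_j$ members other than $i$. Hence (5) gives
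$$\mathbb ED_i\le\sum_jk_j(1+k_j)\le2Jk_J^2.$$

Call $i$ *crowded* if $D_i>\Delta:=2J^2k_J^2$. This has probability at most $h$. Set $\widetilde W_{il}=0$ if $i$ or $l$ is crowded, and $\widetilde W_{il}=\lfloor JW_{il}\rfloor$ otherwise. The score $\widetilde T=\operatorname{val}(\widetilde W)/(JN)$ satisfies
$$0\le T-\widetilde T\le h+\frac2N\#\{i\text{ crowded}\}.$$
Theorem 3 now gives
$$\mathbb E\operatorname{dist}\big(\widetilde T,[\mathsf C(Q),\mathsf C(Q^\sigma)]\big)\le14h.\tag{9}$$

*Removing the weights.* Following Kao et al. (2001), form a bipartite graph with left vertices $(i,\alpha)$ and right vertices $(l,\alpha')$, where $1\le\alpha,\alpha'\le J$. Join them when $\alpha+\alpha'=\widetilde W_{il}+1$.

The maximum matching size of this graph is $\operatorname{val}(\widetilde W)$. Indeed, an optimal permutation supplies that many disjoint edges. An integral minimizer in (3) supplies the vertex cover $\{\alpha\le p_i\}\cup\{\alpha'\le q_l\}$ of the same size.

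The graph has $2JN$ vertices and maximum degree at most $\Delta$. Listing the neighbors of a vertex requires at most $\Delta$ marks. Apply the matching estimator with $\theta=h/2$, repeated a constant number of times. With probability at least $0.9$, this estimates $\widetilde T$ within $h$. The number of marks read is
$$(J\Delta)^{O(J^2)}=\exp\{O(J^2\sigma^{-2}+J^2\log(mJ))\}.$$
By (9) and Markov's inequality, the output is within $141h$ of $[\mathsf C(Q),\mathsf C(Q^\sigma)]$ with probability at least $0.8$.

*Generating blocks on demand.* The level-$j$ blocks containing $i$ form a Poisson process. Their number is Poisson($k_j$), their contexts have density $\gamma_i$, and each other index $l$ is included with probability $k_j\eta_l(V_B)$. To *expose* $i$, generate these blocks and discard those containing a previously exposed index. Disjoint parts of a Poisson process are independent, so this reproduces the correct law.

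A neighbor list requires at most $\Delta+1$ exposures. Each generated block costs $O(Nd)$ operations, where $N=n\lceil k_J\rceil$. This proves part 1.

*Pool.* Draw $J$ features and let $\varrho$ be their largest norm. By exchangeability, a fresh feature has norm above $\varrho$ with probability at most $h$. Partition the ball of radius $\varrho$ into $n_0$ cells of diameter at most $h$. Draw $n=n_0mJ^2$ fresh records, with empirical law $Q_n$.

For $f\in\mathcal F$, replace $f$ by its infimum on each pair of a cell and a mark, and by zero outside the ball. This lowers $f$ by at most $h+\mathbf 1\{|u|>\varrho\}$. The expected total discrepancy between $Q_n$ and $Q$ on the $n_0m$ pairs is at most $\sqrt{n_0m/n}=h$. Therefore
$$\mathbb E\sup_{f\in\mathcal F}|Q_nf-Qf|\le4h.$$

Run the fixed-data procedure on $Q_n$. By Proposition 1(3), inequality (9) holds for the population interval with $22h$ in place of $14h$. The output is within $221h\le\varepsilon$ of that interval with probability at least $0.8$. This proves part 2.

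*Conditional sampler.* Run the same algorithm with two substitutions. A uniformly random index is replaced by a new record from $Q$. The other members of a generated level-$j$ block with context $v$ are replaced by Poisson($k_j$) new records from $Q(\,\cdot\mid U+\sigma Z=v)$. Crowding depends only on block sizes, so records need to be drawn only when an uncrowded index's neighbors are listed. This gives the resource bounds.

To prove correctness, we compare this procedure with the fixed-data procedure. Fix empirical laws $Q_n$ converging weakly to $Q$, with $n\to\infty$. Their smoothed feature densities converge locally uniformly to a positive limit. Hence $\max_l\eta_l(v)\to0$ locally uniformly in $v$. Moreover, $\sum_l\eta_l(v_n)\delta_{z_l}$ converges weakly to $Q(\,\cdot\mid U+\sigma Z=v)$ whenever $v_n\to v$.

By Poisson approximation, the other members of a generated block converge in distribution to their substitutes. They avoid all previously seen indices with probability tending to one, as does a new uniform index. Induction over the bounded number of exposures shows that the explored blocks and marks converge in distribution. These are discrete data, so the output also converges in distribution. Finally, $\mathsf C(Q_n)\to\mathsf C(Q)$ and $\mathsf C(Q_n^\sigma)\to\mathsf C(Q^\sigma)$ by Proposition 1(3). The guarantee of part 1 passes to the limit. ∎

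*Transport costs.* Theorem 4 is not specific to squared loss. Take two equally likely marks, and let $c(r)$ be nondecreasing, 1-Lipschitz, and constant for $r\ge1$. Set $w(0,1,r)=c(1)-c(r)$, with all other rewards zero. Then $c(1)-2\mathsf C(Q)$ is the optimal transport cost, for $c(|u-u'|)$, between the two conditional feature laws.

## 6 Curvature and Risk-Threshold Decisions

### 6.1 Removing the Noise

**Proposition 5 (Stability under Gaussian noise).** *If the feature law is $K$-semi-log-concave and $K\sigma^2\le1/2$, then every reward satisfies*
$$\mathsf C(Q^\sigma)\le\mathsf C(Q)+2K\sigma^2+\sigma\big(6+4\sqrt{\log m}\big).$$

**Proof.** *Posterior averages.* Let $V=U+\sigma Z$, and let $\mu_v$ be the law of $U$ given $V=v$. Its potential $\Psi(u)+|u-v|^2/(2\sigma^2)$ is $s^{-2}$-strongly convex, where
$$s^2=\frac{\sigma^2}{1-K\sigma^2}\le2\sigma^2.$$
By the concentration inequality for strongly log-concave laws (Ledoux, 2001), every 1-Lipschitz $f$ satisfies
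$$\mu_v\,e^{\lambda(f-\mu_vf)}\le e^{\lambda^2s^2/2}\qquad(\lambda\in\mathbb R).\tag{10}$$
In particular, $\operatorname{Var}_{\mu_v}f\le s^2$. The derivative of $v\mapsto\mu_vf$ in a unit direction $e$ is $\sigma^{-2}\operatorname{Cov}_{\mu_v}(f,\langle e,\cdot\rangle)$. Its absolute value is at most $s^2/\sigma^2\le1+2K\sigma^2$.

*Constructing a cover.* Fix a cover $\phi,\psi\in\mathcal F$. Put $\tilde\phi(v,a)=\mu_v\phi(\cdot,a)$ and $\tilde\psi(v,a)=\mu_v\psi(\cdot,a)$. Consider records $(v,a)$ and $(v',a')$ with $|v-v'|\le1$. The sets
$$S=\{\phi(\cdot,a)\le\tilde\phi(v,a)+s\},\qquad S'=\{\psi(\cdot,a')\le\tilde\psi(v',a')+s\}$$
satisfy $\mu_v(S)\ge1/2$ and $\mu_{v'}(S')\ge1/2$.

Let $f=\operatorname{dist}(\cdot,S)$. Zero is a median of $f$ under $\mu_v$, so $\mu_vf\le s$. Under $\mu_{v'}$, some median of $f$ is at least $\operatorname{dist}(S,S')$. Hence
$$\operatorname{dist}(S,S')\le\mu_{v'}f+s\le|v-v'|+2K\sigma^2+2s.$$
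The cover condition on $S\times S'$ gives
$$\tilde\phi(v,a)+\tilde\psi(v',a')+2s\ge w(a,a',|v-v'|)-2K\sigma^2-2s.$$
The reward vanishes when $|v-v'|>1$. Thus $(\tilde\phi+4s+2K\sigma^2,\tilde\psi)$ is a cover.

*Its cost.* Applying (10) conditionally on $V$ gives
$$Q^\sigma\tilde\phi-Q\phi\le\mathbb E\max_a\{\tilde\phi(V,a)-\phi(U,a)\}\le s\sqrt{2\log m}.$$
The same bound holds for $\psi$. Taking the infimum over covers and using $s\le\sqrt2\sigma$ completes the proof. ∎

### 6.2 Confidence Bounds on Optimal Class Risk

**Theorem 6 (Dimension-free risk certificates).** *Let $d\ge1$, $\kappa>0$, and $\varepsilon,\delta\in(0,1/2)$. Both in the pool model and with a conditional sampler, the following hold.*

1. *For each $\sigma>0$, there is a procedure that achieves (1) with probability at least $1-\delta$ for every law of $(U,Y)$.*
2. *For each $K\ge0$, there is a procedure that achieves (2) with probability at least $1-\delta$ whenever the feature law is $K$-semi-log-concave.*

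**Proof.** Use the reward (4) with $G=\lceil4/\varepsilon\rceil$, so that $\log m=O(\log(1/\varepsilon))$. Apply Theorem 4 with accuracy $\varepsilon/4$, and return $\widehat R=2\widehat{\mathsf C}$. By Proposition 2,
$$R_1^*-\varepsilon\le\widehat R\le2\mathsf C(Q^\sigma)+\varepsilon/2\le R_1^*(\sigma)+\varepsilon.$$
This proves part 1.

For part 2, choose $\sigma^{-2}=C'\big(K/\varepsilon+\varepsilon^{-2}\log(1/\varepsilon)\big)$ with $C'$ a large absolute constant. Proposition 5 gives $\mathsf C(Q^\sigma)\le\mathsf C(Q)+\varepsilon/4$. Hence $\widehat R\le2\mathsf C(Q)+\varepsilon\le R_1^*+\varepsilon$. Substituting $\sigma$ into $\Lambda$ and undoing the scaling gives (2). ∎

Table 1 lists the resulting decisions for a risk threshold $\tau$. The first row establishes feasibility without a fitted predictor.

| Condition | Conclusion |
|---|---|
| $\widehat R+\varepsilon<\tau$, either part | Some admissible decoder of $U$ has risk below $\tau$ |
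| $\widehat R-\varepsilon>\tau$, part 1 | Every admissible decoder of $U+\sigma Z$ has risk above $\tau$ |
| $\widehat R-\varepsilon>\tau$, part 2 | Every admissible decoder of $U$ has risk above $\tau$ |

Table 1: Decisions on the confidence event of Theorem 6.

*Representations with injected noise.* Averaging a decoder over additional noise shows that $R^*_\kappa(\sigma)$ is nondecreasing in $\sigma$. It lies in $[0,1/4]$. Thus $R^*_\kappa(\sigma\sqrt{\ell+1})-R^*_\kappa(\sigma\sqrt\ell)$ exceeds $\varepsilon$ for at most $1/(4\varepsilon)$ integers $\ell\ge0$. For every other $\ell$, part 1 applied to $U+\sigma\sqrt\ell\,Z$ estimates the optimal risk of that representation within $2\varepsilon$, whatever the law of $(U,Y)$.

**Corollary 7 (Wasserstein distance from membership queries).** *Let $S\subset\mathbb R^d$ have standard Gaussian measure $1/2$. Let $W_1$ be the Euclidean 1-Wasserstein distance between the Gaussian law conditioned on $S$ and the Gaussian law conditioned on its complement. With probability at least $2/3$, $W_1$ can be estimated within $\varepsilon\in(0,1/2)$ using $q=\exp\{C\varepsilon^{-8}\log(1/\varepsilon)\}$ membership queries and expected work $dq$.*

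**Proof.** Let $U\sim N(0,I_d)$ and $Y=\mathbf 1_S(U)$. For a real-valued $\kappa$-Lipschitz function $g$,
$$\mathbb E(Y-g)^2=\tfrac14-\tfrac12\big(\mathbb E[g\mid Y=1]-\mathbb E[g\mid Y=0]\big)+\mathbb E\big(g-\tfrac12\big)^2.$$
After adding a suitable constant to $g$, the last term is at most $\kappa^2$. Clipping cannot increase risk, so Kantorovich duality gives
$$0\le R^*_\kappa-\big(\tfrac14-\tfrac\kappa2W_1\big)\le\kappa^2.$$
Apply (2) with $K=0$, $\kappa=\varepsilon/4$, and accuracy $\varepsilon^2/16$, and return $(2/\kappa)(1/4-\widehat R)$. The posterior feature laws are Gaussian, so one membership query and $O(d)$ operations implement each call to the conditional sampler. ∎

## 7 Necessary Numbers of Labels

**Theorem 8 (Optimal order of the exponents).** *There are absolute constants $c,C_0>0$ such that the following hold for $\varepsilon\le1/2000$ and $\delta\le1/3$.*

1. *If $(\kappa\sigma)^{-2}\ge C_0$, then in some dimension every procedure with the accuracy guarantee in (1) needs at least $\exp\{c(\kappa\sigma)^{-2}\}$ labels.*
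2. *If $K/\kappa^2\ge C_0$, then in some dimension every procedure with the accuracy guarantee in (2) needs at least $\exp\{cK/\kappa^2\}$ labels.*

*Both bounds hold even if the feature law is known, the target is a function of the features, and this function may be queried adaptively at arbitrary points.*

**Proof.** *Feature laws.* Put $s=7/8$ and $U=s\xi+E$, where $\xi$ is uniform on $\{0,1\}^d$ and independent of $E$. For part 1, take $E=0$. For part 2, give $E$ iid coordinates on $(-s/2,s/2)$ with density proportional to $e^{-\chi}$, where
$$\chi(y)=\frac{Ks^2}{4\pi^2}\Big(1-\cos\frac{2\pi y}s\Big).$$
By periodicity, $U$ then has density proportional to $\exp\{-\sum_i\chi(u_i)\}$ on $(-s/2,3s/2)^d$. Since $\chi''\ge-K$, this law is $K$-semi-log-concave. In both parts, coordinatewise rounding recovers $\xi$ from $U$.

In part 1, the noisy feature $U+\sigma Z$ leaves the cube $s\xi+[-1/16,1/16]^d$ with probability at most $2d\,e^{-1/(512\sigma^2)}$. In part 2, the feature $U$ leaves this cube with probability at most
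$$14d\,e^{-(\chi(1/16)-\chi(1/32))}=14d\,e^{-c'K},$$
where $c'>0$ is absolute. In each part, let $d$ be the largest integer for which the bound is at most $10^{-4}$. It suffices to show that $\Omega(d)$ labels are needed.

*Targets.* For $x,x'\in\{0,1\}^d$, let $Y$ equal $0,\frac12,1,\frac12$ according as $\langle x+x',\xi\rangle$ equals $0,1,2,3$ modulo $4$.

Suppose that $x$ and $x'$ have disjoint supports. Assign to each cube its target value. Cubes whose indices differ in one coordinate are $3/4$ apart, and their values differ by at most $1/2$. All other pairs of distinct cubes are at least $3\sqrt2/4>1$ apart. The assignment is therefore 1-Lipschitz and extends to a member of $\mathcal G_1$. Hence $R_1^*(\sigma)\le10^{-4}$ in part 1, and $R_1^*\le10^{-4}$ in part 2.

Suppose instead that $x_i=x'_i=1$ for some $i$. Flipping $\xi_i$ gives an observation $(U',Y')$ with the same law as $(U,Y)$ and with $|U-U'|=7/8$. With probability at least $1/2$, the integer $\langle x+x',\xi\rangle$ is even, and then $|Y-Y'|=1$. On this event, the two residuals of any $g\in\mathcal G_1$ differ by at least $1/8$, so their squares sum to at least $1/128$. Hence $R_1^*\ge1/512$.

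*Communication.* Since $10^{-4}+\varepsilon<1/512-\varepsilon$, the estimate decides whether the supports are disjoint. Two parties holding $x$ and $x'$ can simulate the procedure, using shared randomness for the features and for its internal choices. Each label costs four bits, because the parties exchange their inner products with $\xi$ modulo $4$. Set disjointness has public-coin communication complexity $\Omega(d)$ at error $1/3$ (Kalyanasundaram and Schnitger, 1992). ∎

The construction with $E=0$ works in every dimension. It shows that estimating $R^*_\kappa$ itself, for arbitrary feature laws, requires $\Omega(d)$ labels. The noise in (1) and the curvature condition in (2) therefore cannot simply be omitted.

## 8 Discussion and Limitations

*Access to observations.* The guarantees require a choice of which observations to label. The unlabeled pool in Theorem 4 is generally at least exponential in $d$. A conditional sampler removes the pool, and for Gaussian features with query access to targets the total work is linear in $d$.

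*Noise and curvature.* The parameter $\sigma$ is a noise level per coordinate. For some representations, even small noise removes most predictive information, and the interval in (1) is then wide. Proposition 5 rules this out under a curvature bound. The procedure takes that bound as an input and does not verify it.

*Accuracy and feature geometry.* The dependence on $\varepsilon$ is too large for direct use, and we have not shown it to be necessary. Theorem 8 establishes optimality only at fixed accuracy. The proof of Theorem 3 is also specific to Euclidean distance. It does not cover the maximum groupwise metric used in some experiments of Kumar and Kargaran (2026).

## 9 Conclusion

Blocks that share a Gaussian context reduce Euclidean Lipschitz regression and transport to matching in a graph whose degree does not depend on the dimension. This yields upper and lower confidence bounds on optimal class risk without fitting a decoder. At fixed accuracy, the worst-case number of labels is governed by $\kappa\sigma$ for arbitrary laws and by $K/\kappa^2$ for semi-log-concave laws. For log-concave features, it depends only on the requested accuracy and confidence.
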